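# Optimistic stationarity for nonsmooth learning without uniform convergence of gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on the uniform convergence of gradients for neural networks grow with the distance from a reference point that is fixed in advance. For ReLU networks they also grow with the input dimension. We ask whether the learned model can serve as its own reference point, and show that it can, in the form of an oracle inequality. Any model can be post-processed, without increasing its risk, into one whose excess risk over every competitor is controlled by the distance between the two. This yields near-stationarity for the population risk at a rate that interpolates between $1/\sqrt n$ and $1/n$. The model need not be smooth, and the result covers shallow networks and norm-bounded deep networks with any Lipschitz activation. The rate is free of the input dimension and minimax optimal up to logarithms. Ridge regularization and gradient flow miss it by a polynomial factor, even for logistic regression. Our procedure solves polylogarithmically many empirical problems exactly, so the result concerns sample complexity rather than running time.

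## 1 Introduction

In nonconvex learning, a trained model is often judged by the gradient of its population risk $F$. The usual way to control this gradient is to make the gradient of the empirical risk $F_S$ small, and then to bound the difference of the two gradients uniformly over the parameters [12, 17].

Lei [15] recently gave an optimistic form of this argument. Let $L_S(\mathbf w)$ be the empirical mean of the squared derivative of the loss, and let $L(\mathbf w)$ be its expectation. For shallow neural networks (SNNs) with a smooth activation and $R\ge1$, it was shown that

$$
\|\nabla F_S(\mathbf w)-\nabla F(\mathbf w)\|=\widetilde O\Big(\frac{R}{\sqrt n}\Big(L_S^{1/2}(\mathbf w)+\frac R{\sqrt n}\Big)\Big)\qquad\text{whenever }\|\mathbf w-\mathbf w_0\|\le R. \tag{1.1}
$$

For the ReLU, the first factor becomes $(R+\sqrt{\tilde d})/\sqrt n$, where $\tilde d$ is the input dimension. A uniform bound cannot avoid this dependence on $\tilde d$ in general [12].

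The reference point $\mathbf w_0$ in Eq. (1.1) is arbitrary, and no constant depends on it. It only has to be independent of the sample. At $\mathbf w_0$ itself, Bernstein's inequality gives the first factor $1/\sqrt n$, even for the ReLU. This suggests a question: *can the learned model be its own reference point?*

We answer it with a procedure whose output $\hat{\mathbf w}$ satisfies $F(\hat{\mathbf w})\le F(\mathbf w_0)$ and, for all parameters $\mathbf u$ at once,

$$
F(\hat{\mathbf w})\le F(\mathbf u)+\widetilde O\Big(\frac1{\sqrt n}\Big(L^{1/2}(\hat{\mathbf w})+L^{1/2}(\mathbf u)+\frac R{\sqrt n}\Big)\Big)\big(\|\mathbf u-\hat{\mathbf w}\|+\rho\big). \tag{1.2}
$$

Here $R\ge1$ bounds the distances of $\mathbf u$ and $\hat{\mathbf w}$ from $\mathbf w_0$, and the resolution $\rho>0$ affects the hidden factor only through $\log(1/\rho)$. A classical oracle inequality has $\|\mathbf u-\mathbf w_0\|$ as its last factor. With $\|\mathbf u-\hat{\mathbf w}\|$ in that place, we can take $\mathbf u$ close to $\hat{\mathbf w}$ and deduce stationarity. Our contributions are the following.

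- We prove Eq. (1.2) under one condition on the model: the Rademacher complexity of a ball is at most linear in its radius, wherever the ball is centered. Derivatives of the model play no role.
- We deduce near-stationarity at the rate of Eq. (1.1) with the first factor replaced by $1/\sqrt n$. This removes a factor $R$ for smooth SNNs and a factor $R+\sqrt{\tilde d}$ for ReLU SNNs. The rate is also $\widetilde O(\sqrt{F(\mathbf w_0)/n}+1/n)$, which involves no radius. The result extends to deep networks.
- Suppose that some parameter of norm at most $R$ has risk at most $\tau$. We show that the minimax rate of stationarity is $\min\{n^{-1/2},\sqrt{\tau/n}+R/n\}$, up to logarithms. Ridge regularization and gradient flow can be as slow as $\tau^{2/3}n^{-1/3}$, however they are tuned.

## 2 Related Work

### 2.1 Uniform Convergence of Gradients

The work [17] proved uniform convergence of gradients at the rate $\sqrt{d/n}$ in dimension $d$, and [22, 23] localized such bounds around a population minimizer. Norm-based bounds were introduced in [12], together with a dimension-dependent lower bound for one ReLU. The optimistic bounds of [15], which build on [20], are the closest to this paper. We borrow from [15] the use of $L$ as a localization function.

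For nonsmooth losses, [8] compared the Moreau envelopes of weakly convex risks, and [19, 21] studied uniform laws for subdifferentials. We do not prove a uniform law of this kind.

### 2.2 Stationary Points of the Population Risk

For smooth nonconvex losses, variance reduction gives the dimension-free rate $n^{-1/3}$ [10]. For smooth convex losses, recursive regularization gives $\widetilde O(n^{-1/2})$ [1], with only a logarithmic dependence on smoothness if empirical problems are solved exactly [11]. For smooth generalized linear models, [5] states a differentially private rate whose non-private term is $n^{-1/2}$. We therefore do not claim the exponent $1/2$ for smooth models as new. Our concern is the faster, optimistic rate and the removal of smoothness.

For nonsmooth nonconvex losses, [7] finds Goldstein stationary points at resolution $\rho$ with rate $(\rho n)^{-1/3}$. Being within $\rho$ of a point with a small subgradient is a stronger requirement. For general Lipschitz functions, it cannot be met with a dimension-free number of local queries [13]. For nonsmooth convex losses, [4] obtains a subgradient of order $\sqrt{d/n}$ at the output itself. We know of no earlier result giving near-stationarity for ReLU networks at an optimistic, dimension-free rate without distributional assumptions.

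## 3 Problem Setting

### 3.1 Background

We observe $n$ independent examples $\mathbf z=(\mathbf x,y)$ from an unknown distribution. The parameter set $\mathcal W\subseteq\mathbb R^d$ is closed and may equal $\mathbb R^d$. The loss is $f(\mathbf w;\mathbf z)=\ell(y,\Psi(\mathbf w;\mathbf x))$, where $\Psi$ is a real-valued model. For a batch $S$ of examples, put

$$
F_S(\mathbf w)=\frac1{|S|}\sum_{\mathbf z\in S}f(\mathbf w;\mathbf z),\qquad L_S(\mathbf w)=\frac1{|S|}\sum_{\mathbf z\in S}\ell'(y,\Psi(\mathbf w;\mathbf x))^2,
$$

where $\ell'$ is the derivative in the second argument. Their expectations are $F$ and $L$.

The norm $\|\cdot\|$ is Euclidean, and for matrices it is the Frobenius norm. The symbol $\lesssim$ hides a universal constant. The symbol $\widetilde O$ also hides fixed powers of logarithms of $n$, $1/\delta$, $1/\rho$ and the problem constants. All minimizers are selected measurably.

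**Definition 1** (Near-stationarity). The *slope* of $F$ at $\mathbf w\in\mathcal W$ is

$$
|\nabla F|(\mathbf w)=\limsup_{\mathcal W\ni\mathbf u\to\mathbf w}\frac{\max\{F(\mathbf w)-F(\mathbf u),0\}}{\|\mathbf u-\mathbf w\|},
$$

with value zero at isolated points. We call $\mathbf w$ *$(\rho,\epsilon)$-near-stationary* if some $\bar{\mathbf w}\in\mathcal W$ satisfies $\|\bar{\mathbf w}-\mathbf w\|\le\rho$ and $|\nabla F|(\bar{\mathbf w})\le\epsilon$.

At an interior point of $\mathcal W$, the slope equals $\|\nabla F\|$ if $F$ is differentiable there. For Lipschitz $F$, it is at least the distance from zero to the Clarke subdifferential at that point.

### 3.2 Complexity Measure

**Definition 2** (Anchored complexity). The model has *anchored complexity* at most $\kappa>0$ if, for all $\mathbf v\in\mathcal W$, $r>0$, $q\ge1$ and inputs $\mathbf x_1,\dots,\mathbf x_q$,

$$
\mathbb E_{\boldsymbol\sigma}\sup_{\mathbf w\in\mathcal W:\,\|\mathbf w-\mathbf v\|\le r}\Big|\sum_{i=1}^q\sigma_i\big(\Psi(\mathbf w;\mathbf x_i)-\Psi(\mathbf v;\mathbf x_i)\big)\Big|\le\kappa r\sqrt q, \tag{3.1}
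$$

where the $\sigma_i$ are independent uniform signs.

The case $q=1$ says that $\Psi$ is $\kappa$-Lipschitz in $\mathbf w$. Linear models with $\|\mathbf x\|\le1$ satisfy Eq. (3.1) with $\kappa=1$. Neural networks are treated in Section 6.

## 4 Main Results

**Assumption 1.** For every $y$, the function $\ell(y,\cdot)$ is nonnegative, $|\ell'(y,\cdot)|\le G$, and $\ell'(y,\cdot)$ is $H$-Lipschitz. Moreover, on every compact interval, $|\ell'(y,\cdot)|$ attains its maximum at an endpoint.

**Assumption 2.** The model has anchored complexity at most $\kappa$.

The $\beta$-self-bounding, $G$-Lipschitz losses of [15] satisfy Assumption 1 with $H=\beta G$. So does every nonnegative, convex, Lipschitz and smooth loss, such as the Huber loss. For the logistic loss we may take $G=H=1$.

### 4.1 Optimistic Bounds

Let $\mathbf w_0\in\mathcal W$ be independent of the sample. Fix numbers

$$
\delta\in(0,1),\qquad F_0\ge\max\{F(\mathbf w_0),G^2/H\},\qquad 0<\rho\le \frac{G}{4H\kappa\sqrt n}.
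$$

With a sufficiently large universal constant $C_0\ge1$, define

$$
T=\Big\lceil\log_2\frac{16nF_0}{G\kappa\rho\delta}\Big\rceil,\qquad\theta=\frac{C_0T^3}{\sqrt n},
$$

$$
V(\mathbf w)=\min\Big\{G,\ L^{1/2}(\mathbf w)+\theta\big(G+H\kappa\|\mathbf w-\mathbf w_0\|\big)\Big\}.
$$

We describe the algorithm in units where $G=H=\kappa=1$. These are obtained by multiplying losses by $H/G^2$, predictions by $H/G$, and parameters by $H\kappa/G$. This leaves $T$ and $\theta$ unchanged.

Let $\mathsf d(\mathbf w,\mathbf v)=\|\mathbf w-\mathbf v\|+\rho$ for $\mathbf w\ne\mathbf v$, and $\mathsf d(\mathbf v,\mathbf v)=0$. This is a lower semicontinuous metric.

**Algorithm 1.** If $\theta>1$, return $\mathbf w_0$. Otherwise, form $T^2$ disjoint batches of size $N=\lfloor n/T^2\rfloor$ and call the first one $S_0$. Put $K=\lfloor\log_2(1/\theta)\rfloor$, and let $h_k=2^{k-K}$ and $\eta_k=\theta h_k$ for $0\le k\le K$. Define nested compact sets

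$$
\begin{aligned}
\mathcal B_k&=\{\mathbf w\in\mathcal W:\ L_{S_0}(\mathbf w)\le h_k^2,\ \|\mathbf w-\mathbf w_0\|\le h_k/\theta\},\qquad k<K,\\
\mathcal B_K&=\{\mathbf w\in\mathcal W:\ \|\mathbf w-\mathbf w_0\|\le2nF_0\}.
\end{aligned}
$$

A *stage at level $k$* starts from the current point $\mathbf v_0\in\mathcal B_k$. For $t=1,\dots,T$, it takes the next unused batch $S$ and computes

$$
\mathbf v_t\in\operatorname*{argmin}_{\mathbf w\in\mathcal B_k}\Big\{F_S(\mathbf w)+6(T+t)\eta_k\,\mathsf d(\mathbf w,\mathbf v_{t-1})\Big\}. \tag{4.1}
$$

The current point then becomes $\mathbf v_T$. Starting from $\mathbf w_0$, perform two sweeps.

1. Run stages at levels $K,K-1,\dots$. Stop after the first level $k^*$ for which either $k^*=0$ or the current point is outside $\mathcal B_{k^*-1}$.
2. Run stages at levels $k^*+1,\dots,K$, and return the final point $\hat{\mathbf w}$.

There are at most $2K+1\le\log_2n+1\le T-1$ stages, so the batches suffice. The following theorem is proved in Section 7.3.

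**Theorem 1** (Oracle inequality centered at the output). *Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, the output of Algorithm 1 has both of the following properties.*

*(a) For every $\mathbf u\in\mathcal W$,*

$$
F(\hat{\mathbf w})\le F(\mathbf u)+52\,T\theta\kappa\max\{V(\mathbf u),V(\hat{\mathbf w})\}\big(\|\mathbf u-\hat{\mathbf w}\|+\rho\big).
$$

*(b) We have $F(\hat{\mathbf w})\le F(\mathbf w_0)$ and*

$$
V(\hat{\mathbf w})\le L^{1/2}(\hat{\mathbf w})+\sqrt{H\big(F(\mathbf w_0)-F(\hat{\mathbf w})\big)}+\theta G\le\sqrt{3HF(\mathbf w_0)}+\theta G.
$$

**Corollary 2** (Optimistic stationarity). *On the event of Theorem 1, $\hat{\mathbf w}$ is $(\rho,\epsilon)$-near-stationary with $\epsilon=208\,T\theta\kappa V(\hat{\mathbf w})$. In particular,*

$$
\epsilon=\widetilde O\bigg(\frac\kappa{\sqrt n}\min\Big\{G,\ \ L^{1/2}(\hat{\mathbf w})+\frac{G+H\kappa\|\hat{\mathbf w}-\mathbf w_0\|}{\sqrt n},\ \ \sqrt{HF(\mathbf w_0)}+\frac G{\sqrt n}\Big\}\bigg). \tag{4.2}
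$$

*If $\mathcal W=\mathbb R^d$ and $\nabla F$ is $M$-Lipschitz, then $\|\nabla F(\hat{\mathbf w})\|\le\epsilon+M\rho$.*

**Remark 1.** The resolution can be any inverse polynomial in $n$ at a logarithmic cost. In the smooth case, taking $\rho\le G\kappa/(Mn)$ makes the dependence on $M$ logarithmic.

**Remark 2.** Networks often have useless stationary points, for example those at which all neurons are inactive. Theorem 1 does not rely on such points. The input $\mathbf w_0$ may come from any training method run on separate data, and its risk guarantee passes to $\hat{\mathbf w}$.

For $R\ge1$, let $\mathcal P(\tau,R)$ be the set of distributions for which some $\mathbf u\in\mathcal W$ satisfies $\|\mathbf u\|\le R$ and $F(\mathbf u)\le\tau$.

**Corollary 3.** *Let Assumptions 1 and 2 hold with $G=H=\kappa=1$. Suppose that $\mathbf 0\in\mathcal W$, $\Psi(\mathbf 0;\cdot)=0$ and $\ell(\cdot,0)\le1$. Let $\mathbf w_0$ minimize the empirical risk of half of the sample over $\{\mathbf w\in\mathcal W:\|\mathbf w\|\le R\}$, and run Algorithm 1 on the other half with $F_0=1+R$. For every distribution in $\mathcal P(\tau,R)$, with probability at least $1-2\delta$, we have $F(\hat{\mathbf w})\le2\tau+\widetilde O(R^2/n)$, and $\hat{\mathbf w}$ is $(\rho,\epsilon)$-near-stationary with*

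$$
\epsilon=\widetilde O\Big(\min\Big\{\frac1{\sqrt n},\ \sqrt{\frac\tau n}+\frac Rn\Big\}\Big).
$$

### 4.2 Lower Bounds

By *logistic regression* we mean $\mathcal W=\mathbb R^d$, $\|\mathbf x\|\le1$, $y\in\{\pm1\}$ and $f(\mathbf w;\mathbf z)=\log(1+e^{-y\langle\mathbf w,\mathbf x\rangle})$. Here $\nabla F$ is $1$-Lipschitz, so Corollary 3 with $\rho\le1/n$ bounds $\|\nabla F(\hat{\mathbf w})\|$ itself. The next two theorems are proved in Appendix B.

**Theorem 4** (Minimax lower bound). *Let $n\ge3$, $2/n\le\tau\le1$ and $R\ge\log n$. For every estimator $\tilde{\mathbf w}$, there is a logistic regression problem in $\mathcal P(\tau,R)$, of dimension $n+1$, such that with probability at least $1/8$*

$$
\|\nabla F(\tilde{\mathbf w})\|\gtrsim\min\Big\{\frac1{\sqrt n},\ \sqrt{\frac\tau n}+\frac R{n\log n}\Big\}.
$$

**Theorem 5** (Ridge regularization and gradient flow). *Let $\tau\le1$, and let $\tau n$ exceed a sufficiently large universal constant. There is a logistic regression problem in $\mathcal P(\tau,\log n)$ such that, with probability at least $7/8$ over a sample $S$ of size $n$,*

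$$
\|\nabla F(\mathbf w)\|\gtrsim\tau^{2/3}n^{-1/3}=(\tau n)^{1/6}\sqrt{\tau/n}.
$$

*This holds simultaneously for all ridge solutions $\mathbf w=\operatorname{argmin}_{\mathbf u}\{F_S(\mathbf u)+\|\mathbf u\|^2/(2t)\}$, $t>0$, and for all points of the gradient flow of $F_S$ started at zero.*

### 4.3 Comparisons

Table 1 collects the rates. For SNNs, $L$ and $L_S$ are interchangeable inside the bracket of Eq. (1.1) by [15, Lemma 6]. Corollary 2 thus keeps that bracket and removes both the radius and the dimension from the factor in front of it. In the interpolation regime, the bound improves from $R^2/n$ to $R/n$ for smooth activations, and from $(R+\sqrt{\tilde d})R/n$ to $R/n$ for the ReLU.

The two results have different scopes. Eq. (1.1) applies to every parameter, and hence to every algorithm, while ours applies to one algorithm. Some such restriction is necessary. In Theorem 5 with $\tau=1$ and $t=n$, the ridge solution has norm $O(\sqrt n)$ and empirical gradient $O(n^{-1/2})$, but its population gradient is at least of order $n^{-1/3}$.

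**Table 1.** Here $R\ge1$ bounds the distance of the model from the reference point. Logarithms and the other problem constants are omitted.

| Reference | Setting | Quantity | Bound |
|---|---|---|---|
| [17] | smooth | uniform gradient deviation | $\sqrt{d/n}$ |
| [12] | smooth generalized linear | uniform gradient deviation | $R/\sqrt n$ |
| [15] | smooth SNN | uniform gradient deviation | $\frac R{\sqrt n}\big(L_S^{1/2}+\frac R{\sqrt n}\big)$ |
| [15] | ReLU SNN | uniform gradient deviation | $\frac{R+\sqrt{\tilde d}}{\sqrt n}\big(L_S^{1/2}+\frac R{\sqrt n}\big)$ |
| [10] | smooth | gradient at the output | $n^{-1/3}$ |
| [11] | smooth convex | gradient at the output | $n^{-1/2}$ |
| [7] | Lipschitz | Goldstein stationarity | $(\rho n)^{-1/3}$ |
| Corollary 2 | SNN, any Lipschitz activation | near-stationarity | $\frac1{\sqrt n}\min\big\{1,L^{1/2}+\frac R{\sqrt n}\big\}$ |

## 5 Idea and Novelty of the Proof

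Ekeland's variational principle [9] provides points $\mathbf w$ with $F(\mathbf w)\le F(\mathbf u)+\lambda\|\mathbf u-\mathbf w\|$ for all $\mathbf u$. We show that such a point can be learned with $\lambda$ at the noise level.

Assumption 2 implies that a fresh batch estimates all increments $F(\mathbf u)-F(\mathbf v)$ from a fixed anchor $\mathbf v$ with error at most $\eta\,\mathsf d(\mathbf u,\mathbf v)$, for a small $\eta$. A penalized step of length $s$ therefore reaches an Ekeland point up to an additive error $2\eta s$. If we re-center and raise the penalty by $6\eta$, this error can pay for a further step of length at most $s/2$. So the steps shrink geometrically while the penalty grows only arithmetically. Nonzero distances in $\mathsf d$ exceed $\rho$, so the iteration stops moving after $T$ steps. At that time the output is its own anchor.

Re-centering on fresh data is also the mechanism of recursive regularization [1, 11]. That method uses quadratic penalties, and its contraction comes from strong convexity. Ours comes from global minimality and the triangle inequality, so it needs neither convexity nor a smooth model.

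The optimistic rate raises a second difficulty. The noise level at $\mathbf w$ is proportional to $V(\mathbf w)$, and a step that lowers $F$ may move $V$ in either direction. Simply adapting the penalty to the current point could cycle between levels. The two sweeps prevent this. The first finds a level that is not too high for the current point. In the second, every step gains more risk per unit length than the earlier Ekeland inequalities allow inside their sets. These inequalities are therefore preserved, and a point that moves cannot return to a lower level.

The concentration estimates follow [20] and [15, Lemmas 5 and 6], applied to increments of the loss in place of gradients.

## 6 Applications to Neural Networks

Assume $\|\mathbf x\|\le R_{\mathbf x}$. We consider two families.

- **Shallow networks.** Let $\Psi(\mathbf w;\mathbf x)=\sum_{j=1}^m\mu_j\gamma(\langle\mathbf w^{(j)},\mathbf x\rangle)$, where $\boldsymbol\mu$ is fixed with $\|\boldsymbol\mu\|\le1$ and $\gamma$ is $G_\gamma$-Lipschitz. The set $\mathcal W$ may be any closed set, including the whole space. This contains the setting of [15, Section 6].
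- **Deep networks.** Let $\mathbf g_0=\mathbf x$ and $\mathbf g_l=\gamma_l(W_l\mathbf g_{l-1})$ for $1\le l\le J$, with scalar output $\Psi=\mathbf g_J$. Each $\gamma_l$ acts coordinatewise, is $1$-Lipschitz and vanishes at zero. Each $W_l$ has at most $m$ rows. All layers are trained, and $\mathcal W=\{(W_1,\dots,W_J):\max_l\|W_l\|\le B\}$.

**Lemma 6.** *Assumption 2 holds with $\kappa\lesssim G_\gamma R_{\mathbf x}\sqrt{\log(2m)}$ for shallow networks, and with $\kappa\lesssim(8B)^{J-1}R_{\mathbf x}\sqrt{\log(2m)}$ for deep networks.*

The shallow case is essentially the estimate of [16] that is used in [15]. Appendix A proves both cases. Substituting Lemma 6 into Theorem 1 and Corollary 2 gives the following result.

**Theorem 7.** *Consider either family with the logistic loss, and let $\kappa$ be as in Lemma 6. For every distribution and every $\mathbf w_0$, with probability at least $1-\delta$, Algorithm 1 returns a $(\rho,\epsilon)$-near-stationary point with $F(\hat{\mathbf w})\le F(\mathbf w_0)$ and*

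$$
\epsilon\lesssim T^7\kappa\,\min\bigg\{\frac1{\sqrt n},\ \ \sqrt{\frac{L(\hat{\mathbf w})}n}+\frac{1+\kappa\|\hat{\mathbf w}-\mathbf w_0\|}n,\ \ \sqrt{\frac{F(\mathbf w_0)}n}+\frac1n\bigg\}.
$$

This includes ReLU networks, with no margin or density condition. The input dimension does not appear, and the width appears only through a logarithm. For example, a shallow ReLU network of risk $\widetilde O(1/n)$ can be made near-stationary at the rate $\widetilde O(1/n)$, however large its weights are.

## 7 Proofs on Optimistic Bounds

We work in units where $G=H=\kappa=1$, so that $F_0\ge1$, $\rho\le1/(4\sqrt n)$ and $F$ is $1$-Lipschitz. If $\theta>1$, then $V\equiv1$ and Theorem 1 holds for $\hat{\mathbf w}=\mathbf w_0$. In Sections 7.1–7.3 we assume $\theta\le1$. Then

$$
\log(2N)\le T,\qquad T^2/\sqrt N\le2\theta/C_0,\qquad\theta\le h_0<2\theta. \tag{7.1}
$$

The constants hidden by $\lesssim$ in these sections do not depend on $C_0$.

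### 7.1 Concentration of Increments

We use two published results.

**Covering numbers** ([2], [3, Theorem 12.8]). Let $0<\alpha\le2r$. Suppose that a class of $[-r,r]$-valued functions on $N$ points has fat-shattering dimension at most $q$ at margin $\alpha/8$, where $q\ge1$. Then it contains an $\alpha$-net in the maximum norm whose log-cardinality is $\lesssim q\log^2(8Nr/\alpha)$.

**Talagrand's inequality** ([6]). Consider a separable class of functions with $|g|\le b$ and $\mathbb Eg^2\le s^2$. Let $Z$ be the supremum of the absolute deviations of their averages over $N$ independent examples from their means. With probability at least $1-e^{-x}$,

$$
Z\lesssim\mathbb EZ+s\sqrt{x/N}+bx/N. \tag{7.2}
$$

**Lemma 8.** *Let $\mathcal A\subseteq\mathcal W$ lie within distance $r$ of some $\mathbf v\in\mathcal W$. Fix inputs $\mathbf x_1,\dots,\mathbf x_N$, and let $D(\mathbf w,\mathbf w')=\max_i|\Psi(\mathbf w;\mathbf x_i)-\Psi(\mathbf w';\mathbf x_i)|$. Suppose that $\phi_1,\dots,\phi_N:\mathcal A\to\mathbb R$ satisfy*

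$$
\frac1N\sum_{i=1}^N\big(\phi_i(\mathbf w)-\phi_i(\mathbf w')\big)^2\le M^2D(\mathbf w,\mathbf w')^2\qquad\text{for all }\mathbf w,\mathbf w'\in\mathcal A.
$$

*Then*

$$
\mathbb E_{\boldsymbol\sigma}\sup_{\mathbf w,\mathbf w'\in\mathcal A}\frac1N\sum_{i=1}^N\sigma_i\big(\phi_i(\mathbf w)-\phi_i(\mathbf w')\big)\lesssim\frac{Mr\theta}{C_0}.
$$

*Proof.* The functions $\Psi(\mathbf w;\cdot)-\Psi(\mathbf v;\cdot)$, $\mathbf w\in\mathcal A$, take values in $[-r,r]$. If they shatter $q$ points at margin $\alpha$, then the left side of Eq. (3.1) on those points is at least $q\alpha$. Hence $q\le r^2/\alpha^2$.

Put $\alpha_j=2^{1-j}r$ for $0\le j\le\lceil\log_2N\rceil$. By the covering bound, $\mathcal A$ has an $\alpha_j$-net for $D$ of log-cardinality $\lesssim(r/\alpha_j)^2\log^2(2N)$. For $j=0$, one point suffices.

We chain along these nets. By the maximal inequality for finitely many Rademacher sums, the links at scale $j$ contribute

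$$
\lesssim\frac{M\alpha_j}{\sqrt N}\cdot\frac r{\alpha_j}\log(2N).
$$

By the Cauchy–Schwarz inequality, the remainder after the last scale is $\lesssim Mr/N$. The total is $\lesssim Mr\log^2(2N)/\sqrt N$, and Eq. (7.1) gives the claim. □

For $\theta\le h\le1$, define the deterministic set

$$
\mathcal A_h=\{\mathbf w\in\mathcal W:\ L(\mathbf w)\le h^2,\ \|\mathbf w-\mathbf w_0\|\le h/\theta\}.
$$

**Lemma 9.** *Let $S$ be a batch of size $N$, and let $Z=\sup_{\mathcal A_h}|L_S-L|$, with $Z=0$ if $\mathcal A_h$ is empty. If $C_0$ is large enough, then $\mathbb EZ\le h^2/8$, and $Z\le h^2/8$ with probability at least $1-e^{-4T}$.*

*Proof.* Write $a_i(\mathbf w)=\ell'(y_i,\Psi(\mathbf w;\mathbf x_i))$. Since $\ell'$ is $1$-Lipschitz,

$$
|a_i(\mathbf w)^2-a_i(\mathbf w')^2|\le\big(|a_i(\mathbf w)|+|a_i(\mathbf w')|\big)D(\mathbf w,\mathbf w').
$$

Thus Lemma 8 applies to $\phi_i=a_i^2$ with $r=h/\theta$ and $M=2\sqrt{h^2+Z}$.

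For a fixed $\mathbf w\in\mathcal A_h$, we have $a_i^2\le1$ and $\mathbb Ea_i^4\le h^2$. Therefore $\mathbb E|L_S(\mathbf w)-L(\mathbf w)|\le h/\sqrt N\lesssim h^2/C_0$. Symmetrization and Jensen's inequality now give

$$
\mathbb EZ\lesssim\frac{h}{C_0}\sqrt{h^2+\mathbb EZ}.
$$

Solving this inequality yields $\mathbb EZ\lesssim h^2/C_0$.

Finally, apply Eq. (7.2) with $b=1$, $s=h$ and $x=4T$. Its last two terms are also $\lesssim h^2/C_0$, by Eq. (7.1) and $\theta\le h$. □

Let $\mathcal U_k=\mathcal A_{h_{k+1}}$ for $k<K$, and let $\mathcal U_K=\mathcal B_K$. These sets are deterministic and have diameter at most $4nF_0$.

**Lemma 10.** *Fix $k$ and $\mathbf v\in\mathcal U_k$, and let $S$ be a batch of size $N$. If $C_0$ is large enough, then with probability at least $1-Te^{-4T}$,*

$$
\big|F_S(\mathbf w)-F_S(\mathbf v)-F(\mathbf w)+F(\mathbf v)\big|\le\eta_k\,\mathsf d(\mathbf w,\mathbf v)\qquad\text{for all }\mathbf w\in\mathcal U_k. \tag{7.3}
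$$

*Proof.* On $\mathcal U_k$ we have $L\le4h_k^2$. We also have $\mathbb E\sup_{\mathcal U_k}L_S\le5h_k^2$. For $k<K$ this follows from Lemma 9, and for $k=K$ it follows from $L_S\le1=h_K^2$.

The mean value theorem and the endpoint condition in Assumption 1 give

$$
|f(\mathbf w;\mathbf z_i)-f(\mathbf w';\mathbf z_i)|\le\max\{|a_i(\mathbf w)|,|a_i(\mathbf w')|\}\,|\Psi(\mathbf w;\mathbf x_i)-\Psi(\mathbf w';\mathbf x_i)|. \tag{7.4}
$$

Fix $r>0$. Let $Z_r$ be the supremum of the left side of Eq. (7.3) over those $\mathbf w\in\mathcal U_k$ with $\|\mathbf w-\mathbf v\|\le r$. By Eq. (7.4), Lemma 8 applies to $\phi_i=f(\cdot\,;\mathbf z_i)$ with $M^2=2\sup_{\mathcal U_k}L_S$. Symmetrization and Jensen's inequality give $\mathbb EZ_r\lesssim\eta_kr/C_0$.

Again by Eq. (7.4), the increments $f(\mathbf w;\cdot)-f(\mathbf v;\cdot)$ are bounded by $r$ and have second moments at most $8h_k^2r^2$. Hence, with probability at least $1-e^{-4T}$,

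$$
Z_r\lesssim\frac{\eta_kr}{C_0}+h_kr\sqrt{\frac TN}+\frac{rT}N\lesssim\frac{\eta_kr}{C_0}.
$$

For large $C_0$ this gives $Z_r\le\eta_kr/2$.

Take a union bound over the radii $r=2^j\rho$, $0\le j<T$. The largest of them exceeds the diameter of $\mathcal U_k$. For $\mathbf w\ne\mathbf v$, the smallest of them that is at least $\|\mathbf w-\mathbf v\|$ is at most $2\mathsf d(\mathbf w,\mathbf v)$. This proves Eq. (7.3), which is trivial for $\mathbf w=\mathbf v$. □

### 7.2 Analysis of One Stage

**Lemma 11.** *Consider a stage at level $k$. Suppose that, in each step $t$, Eq. (7.3) holds on $\mathcal B_k$ with anchor $\mathbf v_{t-1}$. Then*

$$
F(\mathbf v_t)+(6T+5)\eta_k\,\mathsf d(\mathbf v_t,\mathbf v_{t-1})\le F(\mathbf v_{t-1}),\qquad1\le t\le T, \tag{7.5}
$$

$$
F(\mathbf v_T)\le F(\mathbf u)+(12T+1)\eta_k\,\mathsf d(\mathbf u,\mathbf v_T),\qquad\mathbf u\in\mathcal B_k. \tag{7.6}
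$$

*Proof.* Write $\eta=\eta_k$, $\lambda_t=6(T+t)\eta$ and $s_t=\mathsf d(\mathbf v_t,\mathbf v_{t-1})$. Compare $\mathbf v_t$ with $\mathbf u\in\mathcal B_k$ in Eq. (4.1), and apply Eq. (7.3) to both points. This gives

$$
F(\mathbf v_t)+(\lambda_t-\eta)s_t\le F(\mathbf u)+(\lambda_t+\eta)\,\mathsf d(\mathbf u,\mathbf v_{t-1}). \tag{7.7}
$$

The choice $\mathbf u=\mathbf v_{t-1}$ shows that $(\lambda_t-\eta)s_t\le F(\mathbf v_{t-1})-F(\mathbf v_t)$, which implies Eq. (7.5). The triangle inequality turns Eq. (7.7) into

$$
F(\mathbf v_t)\le F(\mathbf u)+(\lambda_t+\eta)\,\mathsf d(\mathbf u,\mathbf v_t)+2\eta s_t. \tag{7.8}
$$

For $t<T$, take $\mathbf u=\mathbf v_{t+1}$ in Eq. (7.8) to obtain

$$
(\lambda_{t+1}-\eta)s_{t+1}\le F(\mathbf v_t)-F(\mathbf v_{t+1})\le(\lambda_t+\eta)s_{t+1}+2\eta s_t.
$$

Since $\lambda_{t+1}-\lambda_t=6\eta$, we get $s_{t+1}\le s_t/2$. As $s_1\le5nF_0$, it follows that $s_T\le10nF_02^{-T}<\rho$. By the definition of $\mathsf d$, this forces $s_T=0$. Now Eq. (7.8) with $t=T$ is Eq. (7.6). □

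### 7.3 Proof of Theorem 1

**The localization sets.** Let $E$ be the event that $|L_{S_0}-L|\le h_j^2/8$ on $\mathcal A_{h_j}$ for all $0\le j\le K$. By Lemma 9, it fails with probability at most $Te^{-4T}$. It has two consequences.

First, $\mathcal B_k\subseteq\mathcal U_k$ for all $k$. To see this, suppose that $k<K$, $\mathbf w\in\mathcal B_k$ and $L(\mathbf w)>h_{k+1}^2$. Since $L\le1$, some $j$ with $k+2\le j\le K$ satisfies $h_j^2/4<L(\mathbf w)\le h_j^2$. Then $\mathbf w\in\mathcal A_{h_j}$, and so $L_{S_0}(\mathbf w)>h_j^2/8\ge2h_k^2$. This contradicts $\mathbf w\in\mathcal B_k$.

Second, for $\mathbf w\in\mathcal B_K$, let $k(\mathbf w)$ be the least $k$ with $\mathbf w\in\mathcal B_k$. We claim that

$$
h_{k(\mathbf w)}\le4V(\mathbf w). \tag{7.9}
$$

If $k(\mathbf w)=0$, this follows from $h_0<2\theta\le2V(\mathbf w)$. Otherwise, put $j=k(\mathbf w)-1$ and suppose that $V(\mathbf w)<h_j/2$. Then $L(\mathbf w)<h_j^2/4$ and $\|\mathbf w-\mathbf w_0\|<h_j/\theta$. Hence $\mathbf w\in\mathcal A_{h_j}$ and $L_{S_0}(\mathbf w)<h_j^2$. This puts $\mathbf w$ in $\mathcal B_j$, contrary to the choice of $j$.

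**The good event.** In every step, the level $k$ and the anchor are determined by the earlier batches. The anchor lies in $\mathcal B_k$, and hence in $\mathcal U_k$ on $E$. We may therefore apply Lemma 10 conditionally on the earlier batches. There are at most $T^2-T$ steps. So, except with probability $T^3e^{-4T}\le e^{-T}\le\delta$, the event $E$ holds and Lemma 11 applies to every stage. We work on this event.

**Part (a).** For $k^*\le k\le K$, let $\mathbf p_k$ be the output of the last stage at level $k$. All later steps have level at least $k+1$. Summing Eq. (7.5) over them and using $\eta_{k+1}=2\eta_k$, we get

$$
F(\hat{\mathbf w})+(12T+10)\eta_k\,\mathsf d(\hat{\mathbf w},\mathbf p_k)\le F(\mathbf p_k).
$$

For $k=K$ this holds because $\mathbf p_K=\hat{\mathbf w}$. Combining it with Eq. (7.6) and the triangle inequality gives

$$
F(\hat{\mathbf w})+9\eta_k\,\mathsf d(\hat{\mathbf w},\mathbf p_k)\le F(\mathbf u)+(12T+1)\eta_k\,\mathsf d(\mathbf u,\hat{\mathbf w}),\qquad\mathbf u\in\mathcal B_k. \tag{7.10}
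$$

Next we show that $k(\hat{\mathbf w})\ge k^*$. Otherwise $k^*\ge1$ and $\hat{\mathbf w}\in\mathcal B_{k^*-1}$. Then Eq. (7.10) with $k=k^*$ and $\mathbf u=\hat{\mathbf w}$ forces $\hat{\mathbf w}=\mathbf p_{k^*}$. But the first sweep stopped because $\mathbf p_{k^*}\notin\mathcal B_{k^*-1}$, which is a contradiction.

For $\mathbf u\in\mathcal B_K$, we may thus use Eq. (7.10) with $k=\max\{k(\mathbf u),k(\hat{\mathbf w})\}$. By Eq. (7.9),

$$
(12T+1)\eta_k\le52T\theta\max\{V(\mathbf u),V(\hat{\mathbf w})\},
$$

which proves (a) for such $\mathbf u$.

Now let $\mathbf u\notin\mathcal B_K$. Every $\eta_k$ is at least $\theta^2\ge1/n$, so Eq. (7.5) and $F\ge0$ give $\|\hat{\mathbf w}-\mathbf w_0\|\le nF_0$. Therefore $\|\mathbf u-\hat{\mathbf w}\|\ge nF_0$, and

$$
F(\hat{\mathbf w})\le F_0\le\theta^2\|\mathbf u-\hat{\mathbf w}\|.
$$

Since $V\ge\theta$ and $F(\mathbf u)\ge0$, part (a) follows in this case too.

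**Part (b).** Let $\psi(s)=\min\{\theta^2s^2,1\}$. This function is $2\eta_k$-Lipschitz on $[0,h_k/\theta]$, and it is $2\eta_K$-Lipschitz on $[0,\infty)$. Both endpoints of a step at level $k$ lie in $\mathcal B_k$. By Eq. (7.5), no step increases $F(\mathbf w)+\psi(\|\mathbf w-\mathbf w_0\|)$. Consequently,

$$
\min\{\theta\|\hat{\mathbf w}-\mathbf w_0\|,1\}^2\le F(\mathbf w_0)-F(\hat{\mathbf w}).
$$

This gives $F(\hat{\mathbf w})\le F(\mathbf w_0)$ and the first bound on $V(\hat{\mathbf w})$.

A nonnegative function with a $1$-Lipschitz derivative satisfies $(\ell')^2\le2\ell$, so $L\le2F$. The second bound then follows from $\sqrt{2a}+\sqrt b\le\sqrt{3(a+b)}$. □

### 7.4 Proofs of the Corollaries

*Proof of Corollary 2.* By Minkowski's inequality, $L^{1/2}$ is $1$-Lipschitz. Hence $V$ is $2$-Lipschitz if $\theta\le1$, and it is constant otherwise. Also $V\ge n^{-1/2}\ge4\rho$. It follows that $V(\mathbf u)\le2V(\hat{\mathbf w})$ whenever $\|\mathbf u-\hat{\mathbf w}\|\le2\rho$.

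Let $\bar{\mathbf w}$ minimize $F(\mathbf u)+\epsilon\|\mathbf u-\hat{\mathbf w}\|$ over the points of $\mathcal W$ in this ball, and put $s=\|\bar{\mathbf w}-\hat{\mathbf w}\|$. By minimality and Theorem 1(a),

$$
\epsilon s\le F(\hat{\mathbf w})-F(\bar{\mathbf w})\le\frac\epsilon2(s+\rho).
$$

Thus $s\le\rho$, and every $\mathbf u\in\mathcal W$ close enough to $\bar{\mathbf w}$ lies in the ball. For such $\mathbf u$, minimality gives $F(\bar{\mathbf w})-F(\mathbf u)\le\epsilon\|\mathbf u-\bar{\mathbf w}\|$. So $|\nabla F|(\bar{\mathbf w})\le\epsilon$.

Eq. (4.2) follows from the definition of $V$ and Theorem 1(b). In the smooth case, $\|\nabla F(\hat{\mathbf w})\|\le\|\nabla F(\bar{\mathbf w})\|+M\rho$. □

*Proof of Corollary 3.* We use [20, Theorem 1]. It considers a nonnegative $1$-smooth loss bounded by $b$, and a class with worst-case Rademacher complexity $\mathfrak R_n$ and smallest risk $F^*$. It implies that, with probability at least $1-\delta$, the empirical risk minimizer has risk at most $2F^*+\widetilde O(\mathfrak R_n^2+b/n)$.

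In our case $\mathfrak R_n\le R/\sqrt n$ by Eq. (3.1), and $b\le1+R$. Therefore $F(\mathbf w_0)\le2\tau+\widetilde O(R^2/n)$. Apply Theorem 1(b) and Eq. (4.2) conditionally on the first half of the sample. □

## 8 Conclusions

A complexity bound that holds around every reference point allows the reference point to follow the learner. The result is an optimistic oracle inequality centered at the output. It gives a minimax optimal rate of stationarity, and it applies to ReLU networks, whose gradients do not converge uniformly at a dimension-free rate.

Three questions remain. We do not know whether the rate can be attained in polynomial time for nonconvex models. For nonsmooth risks, we locate a point of small slope only to within $\rho$, and we do not know whether $\rho=0$ is possible at the same rate. Finally, we have not determined the best logarithmic factors.

## Appendix

## A Proofs on Neural Networks

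The proof combines the treatment of row norms in [16] with a layer-by-layer contraction, as in [18]. Write $\|\cdot\|_{L^p}$ for the $L^p$ norm over the signs. We use the contraction inequality [14, Theorem 4.12]: if the $\varphi_i$ are $1$-Lipschitz and vanish at zero, then for every bounded $A\subseteq\mathbb R^q$ and $p\ge1$,

$$
\Big\|\sup_{\mathbf a\in A}\Big|\sum_i\sigma_i\varphi_i(a_i)\Big|\Big\|_{L^p}\le2\Big\|\sup_{\mathbf a\in A}\Big|\sum_i\sigma_ia_i\Big|\Big\|_{L^p}.
$$

*Proof of Lemma 6.* We start with deep networks. Fix $\mathbf v=(V_1,\dots,V_J)\in\mathcal W$, $r>0$ and inputs $\mathbf x_1,\dots,\mathbf x_q$. Let $\mathcal A=\{\mathbf w\in\mathcal W:\|\mathbf w-\mathbf v\|\le r\}$ and $p=2\log_2(2m)$. Define

$$
\boldsymbol\xi_l(\mathbf w)=\sum_{i=1}^q\sigma_i\mathbf g_l(\mathbf w;\mathbf x_i),
$$

$$
D_l=\Big\|\sup_{\mathbf w\in\mathcal A}\|\boldsymbol\xi_l(\mathbf w)-\boldsymbol\xi_l(\mathbf v)\|\Big\|_{L^p},\qquad E_l=\Big\|\sup_{\mathbf w\in\mathcal W}\|\boldsymbol\xi_l(\mathbf w)\|\Big\|_{L^p}.
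$$

Then $D_0=0$, and the Khintchine–Kahane inequality [14] gives $E_0\lesssim R_{\mathbf x}\sqrt{pq}$.

Fix a layer $l$, a row $j$ and $s\in\{r/m,2r/m,\dots,r\}$. Let $Z_{j,s}$ be the supremum of the absolute value of the $j$-th coordinate of $\boldsymbol\xi_l(\mathbf w)-\boldsymbol\xi_l(\mathbf v)$, over $\mathbf w\in\mathcal A$ with $\|W_{l,j}-V_{l,j}\|\le s$. The change in the input of this neuron is

$$
\big\langle V_{l,j},\,\mathbf g_{l-1}(\mathbf w;\mathbf x_i)-\mathbf g_{l-1}(\mathbf v;\mathbf x_i)\big\rangle+\big\langle W_{l,j}-V_{l,j},\,\mathbf g_{l-1}(\mathbf w;\mathbf x_i)\big\rangle.
$$

The change in its output is a $1$-Lipschitz function of this quantity that vanishes at zero. By contraction,

$$
\|Z_{j,s}\|_{L^p}\le c_{j,s}:=2\big(\|V_{l,j}\|D_{l-1}+sE_{l-1}\big).
$$

Put $Y=\max_{j,s}Z_{j,s}/c_{j,s}$, with $0/0=0$. There are at most $m^2$ pairs $(j,s)$, so $\|Y\|_{L^p}\le m^{2/p}\le2$.

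Given $\mathbf w\in\mathcal A$, round each $\|W_{l,j}-V_{l,j}\|$ up to a grid value $s_j$. Then $(\sum_js_j^2)^{1/2}\le2r$, and

$$
\|\boldsymbol\xi_l(\mathbf w)-\boldsymbol\xi_l(\mathbf v)\|\le Y\Big(\sum_jc_{j,s_j}^2\Big)^{1/2}\le2Y\big(\|V_l\|D_{l-1}+2rE_{l-1}\big).
$$

Therefore

$$
D_l\le4\|V_l\|D_{l-1}+8rE_{l-1}. \tag{A.1}
$$

Run the same argument over all of $\mathcal W$, with $V_l$ replaced by zero and $r$ replaced by $B$. Since $\gamma_l(0)=0$, it gives $E_l\le8BE_{l-1}$. By induction, $E_l\le(8B)^lE_0$ and $D_l\le16r(8B)^{l-1}E_0$. The case $l=J$ is the bound for deep networks.

For $l=1$, Eq. (A.1) reads $D_1\le8rE_0$. Its proof uses neither the norm constraint nor $\gamma_1(0)=0$. Apply it with $\gamma_1=\gamma/G_\gamma$, and use $\Psi=G_\gamma\langle\boldsymbol\mu,\mathbf g_1\rangle$ with $\|\boldsymbol\mu\|\le1$. This gives the bound for shallow networks. □

## B Proofs of the Lower Bounds

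Let $\pi(a)=1/(1+e^{-a})$, and let $\mathbf e_j$ denote the standard basis vectors.

### B.1 Proof of Theorem 4

Put $k_1=\lfloor R^2/\log^2n\rfloor-1$, $k_2=\lfloor\tau n\rfloor$ and $k=\min\{n,k_1+k_2\}$. Since $k_1\ge0$ and $k_2\ge2$, we have

$$
k_1+k_2\ge\max\{R^2/\log^2n,\ \tau n/2\}.
$$

For signs $\omega_1,\dots,\omega_k$, give mass $1/(2n)$ to each example $(\mathbf e_j,\omega_j)$, and give the remaining mass to $(\mathbf e_{n+1},1)$. The parameter

$$
\mathbf u=(\log n)\Big(\mathbf e_{n+1}+\sum_{j\le\min\{k,k_1\}}\omega_j\mathbf e_j\Big)
$$

has $\|\mathbf u\|\le R$ and $F(\mathbf u)\le1/n+k_2/(2n)\le\tau$. So each of these distributions lies in $\mathcal P(\tau,R)$.

Draw the signs uniformly at random. For $j\le k$, we have $|\partial_jF(\tilde{\mathbf w})|=\pi(-\omega_j\tilde w_j)/(2n)$. The input $\mathbf e_j$ is absent from the sample with probability $(1-1/(2n))^n\ge1/2$. On that event, $\omega_j$ is uniform and independent of $\tilde{\mathbf w}$, so $\pi(-\omega_j\tilde w_j)$ has conditional mean $1/2$.

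Thus $X=k^{-1}\sum_{j\le k}\pi(-\omega_j\tilde w_j)$ lies in $[0,1]$ and has mean at least $1/4$. It follows that $X\ge1/8$ with probability at least $1/8$, and the same holds for some fixed choice of signs. By the Cauchy–Schwarz inequality, $\|\nabla F(\tilde{\mathbf w})\|\ge X\sqrt k/(2n)$. The lower bound on $k_1+k_2$ finishes the proof. □

### B.2 Proof of Theorem 5

The construction contains a weak feature, which is learned slowly, and a group of examples that can be memorized. By the time the weak feature is learned, memorization has biased a coordinate that those examples share.

Put $k=\tau n$, $s=k^{-1/3}$ and $d=8n^2+3$. With probability $\tau/3$ each, draw

$$
(s\mathbf e_1,\,1),\qquad\big((\mathbf e_2+\mathbf e_I)/\sqrt2,\,1\big),\qquad\big(\mathbf e_2/\sqrt2,\,-1\big),
$$

where $I$ is uniform on $\{4,\dots,d\}$. Otherwise, draw $(\mathbf e_3,1)$. The parameter $(\log n)\mathbf e_3$ has risk at most $\tau\log2+1/n\le\tau$, so the distribution lies in $\mathcal P(\tau,\log n)$.

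Let $n_0,n_+,n_-$ count the examples of the first three types. By Chebyshev's inequality, all three counts are within $4\sqrt k$ of $k/3$, except with probability $1/16$. The observed indices $I$ are distinct, except with probability $1/16$. We work on the intersection of these two events.

For both methods, the coordinates with unobserved indices are zero. By uniqueness and symmetry, the coordinates with observed indices have a common value, which we write as $\sqrt2\,b$. Put $a=w_2/\sqrt2$ and $c=sw_1$. In these variables, gradient flow has velocity

$$
v_a=\frac k{2n}g(a,b),\qquad v_b=\frac{\pi(-a-b)}{2n},\qquad v_c=\frac{n_0s^2}n\pi(-c),
$$

where $g(a,b)=\big(n_+\pi(-a-b)-n_-\pi(a)\big)/k$. The ridge solution with parameter $t$ satisfies $(a,b,c)=t\,(v_a,v_b,v_c)$. Below, $t$ denotes either this parameter or the time of the flow.

**Case $t\le ns$.** Since $n_0\le k$, both methods have $c\le tks^2/n\le1$. Hence

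$$
|\partial_1F|=\frac{\tau s}3\,\pi(-c)\ge\frac{\tau s}{12}.
$$

**Case $t>ns$.** The function $g$ decreases in both arguments, and

$$
g(a,b)\le\tfrac13\big(\pi(-a-b)-\pi(a)\big)+8s^{3/2}.
$$

We have $\pi'\ge1/5$ on $[-1/2,1/2]$. So, for large $k$,

$$
g(1/2,\,0)<0,\qquad g(-s/100,\,s/25)\le-s/750+8s^{3/2}\le-s/1000. \tag{B.1}
$$

Both methods have $b\ge0$, and the first inequality in Eq. (B.1) then gives $a\le1/2$. As long as $b\le1/2$, it follows that $v_b\ge1/(8n)$. Thus $b\ge\min\{1/2,t/(8n)\}$ for every $t$, and in particular $b\ge s/25$ for every $t\ge ns/2$. For such $t$, the second inequality in Eq. (B.1) gives

$$
a\ge-s/100\quad\Longrightarrow\quad v_a\le-\frac{ks}{2000n}. \tag{B.2}
$$

We claim that $a\le-s/100$ whenever $t>ns$.

- For the ridge solution, suppose $a\ge-s/100$. Then Eq. (B.2) gives $a=tv_a\le-1/(2000s)$, which is a contradiction for large $k$.
- For the flow, suppose $a\ge-s/100$ throughout $[ns/2,ns]$. Then $a$ falls by at least $1/(4000s)>1$ on this interval, which is impossible. So $a$ drops below $-s/100$ by time $ns$, and Eq. (B.2) prevents it from crossing back.

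A fresh index $I$ has been observed with probability at most $1/(8n)\le s^3$. Hence, for large $k$,

$$
\sqrt2\,\partial_2F\le\frac\tau3\big(\pi(a)-\pi(-a)+s^3\big)\le\frac\tau3\Big(-\frac s{250}+s^3\Big)\le-\frac{\tau s}{1000}.
$$

In both cases, $\|\nabla F\|\gtrsim\tau s=\tau^{2/3}n^{-1/3}$. □
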